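# Balancing Many Profits and Costs on Trees, Kalmanson Metrics, and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a subtree containing the root of a given tree under $d$ criteria, each a total edge cost or a total vertex profit. For one cost and one profit, the number of extreme supported efficient points is known to be linear. We prove that it is polynomial for every fixed $d$. A tree with $n$ edges has at most $(2n)^{3.33(d-1)}$ such points, and they can be listed in polynomial time. This follows from a general bound: a polytope in $\mathbb R^d$ given by a formula in $s$ points, Minkowski sums and convex hulls of unions has $s^{O(d)}$ faces. The bound answers a question of Eppstein. For the traveling salesman problem with profits on metrics that satisfy the Kalmanson conditions in a common order, we obtain at most $(n+1)^{4.17(d-1)}$ points. On graphs of treewidth $w$ with nonnegative costs, both subtrees and tours give $n^{O(wd)}$ points. For subtrees, this exponent is optimal up to a constant factor.

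**Keywords:** multiobjective combinatorial optimization; extreme supported points; trees; traveling salesman problem with profits; Kalmanson conditions; treewidth

## 1. INTRODUCTION

Suppose that each edge of a rooted tree carries several costs, such as length and construction time, and that each vertex carries several profits, such as revenue and population served. A subtree containing the root is judged by $d$ totals, one for each kind of cost or profit. A decision maker who weighs these totals linearly needs only the extreme supported efficient points. We ask how many of these there can be, and whether they can all be found efficiently.

Coene, Filippi, Spieksma and Stevanato [9] settled the case of one cost and one profit. They showed that there are $O(n)$ such points and computed them in $O(n^2)$ time; see also Carlson and Eppstein [7]. They extended the result to the traveling salesman problem (TSP) with profits on Kalmanson metrics, which include tree metrics and points in convex position in the plane. Both arguments rest on nestedness: as profit receives more weight, the optimal set of vertices grows.

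With a third criterion the optimal sets no longer form a chain. Nor is nestedness in each parameter separately enough. Monotone parametric minimum cut problems have linearly many optimal cuts for one parameter, but may have exponentially many for two [2].

Both problems of [9] can be written as shortest path problems in acyclic networks. For shortest paths with a fixed number $d$ of criteria, Barth et al. [3] prove the bound $n^{O(\log^{d-1}n)}$. No polynomial bound can come from this route alone, since shortest paths may have $n^{\Omega(\log n)}$ extreme points already for $d=2$ [8, 15, 17]. On graphs of bounded treewidth, Fernández-Baca and Slutzki [14] give polynomial bounds for one parameter, which corresponds to two criteria. We refer to [18] for a survey of parametric problems.

Eppstein [13] isolated the geometric obstacle. The polytopes that arise from trees and related structures are built from points by two operations, the Minkowski sum and the convex hull of a union. In the plane, numbers of vertices at most add under both operations. In higher dimensions they may multiply under the first. He left open whether mixing the two operations gives polynomial complexity, with an exponent linear in the dimension. To the best of our knowledge, no polynomial bound was known even for rooted subtrees with three criteria.

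Our results are the following:

- a bound of $s^{O(d)}$ on the number of faces of a polytope given by a formula with $s$ leaves in the two operations;
- a bound of $n^{O(d)}$, and an algorithm that is polynomial for fixed $d$, for the extreme supported efficient points on trees;
- the same for the TSP with profits on Kalmanson metrics with a common order;
- a bound of $n^{O(wd)}$ for subtrees and tours in graphs of treewidth $w$ with nonnegative costs, derived from a theorem on set families of low rank;
- for subtrees, a lower bound of $n^{\Omega(wd)}$ when $n$ is large compared with $w$ and $d$.

The constants in these exponents are absolute. The idea behind the upper bounds is to run a divide-and-conquer argument on $d-1$ instances at the same time. Halving the instances multiplies their number by a constant. A Helly-type lemma then reduces their number to $d-1$ again, at a price that does not depend on their size.

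Section 2 defines the problems. Section 3 develops the counting method and applies it to formulas and trees. Section 4 treats Kalmanson matrices, Section 5 treats bounded treewidth, and Section 6 concludes.

## 2. PROBLEM DEFINITION

Throughout, $d\ge2$ is the number of criteria, $k=d-1$, and logarithms are to base 2. Each feasible solution $X$ has a point $y(X)\in\mathbb R^d$ that lists its total costs and its negated total profits. Thus all coordinates are to be minimized. Let $Y$ be the set of these points, and let

$$\Lambda=\{\lambda\in\mathbb R^d:\ \lambda_1,\dots,\lambda_d>0,\ \lambda_1+\dots+\lambda_d=1\}.$$

A point of $Y$ is *extreme supported efficient* (an *ESE point*) if it is the unique minimizer of $\lambda\cdot y$ over $Y$ for some $\lambda\in\Lambda$. Equivalently, it is a vertex of $\operatorname{conv}(Y)+\mathbb R^d_{\ge0}$. For an explicitly listed set $Y$, one linear program decides whether a given point is an ESE point, and another decides whether it is a vertex of $\operatorname{conv}(Y)$.

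Our graphs have vertex set $V=\{0,1,\dots,n\}$, with $n\ge1$ and root $0$. Each criterion is either a cost on the edges or a profit on the vertices. A *subtree* is a tree in the graph that contains the root. A *tour* is a closed walk from the root; it pays for every traversal of an edge and collects the profits of each visited vertex once. Following [9], we consider two tasks.

**SubtreeESE.** List the ESE points of the subtrees of a given graph, with one subtree for each.

**KESE.** List the ESE points of the tours of a complete graph whose costs are Kalmanson metrics, with one tour for each.

Running times refer to rational data of encoding length $L$. The bounds on numbers of points hold for real data.

## 3. PROBLEM SUBTREEESE ON TREES

Subsection 3.1 contains two counting lemmas. Subsection 3.2 applies them to formulas, and Subsection 3.3 to trees.

### 3.1. Convex Labelings

A *convex labeling* is a map $f$ from $\Lambda$ to a finite set such that every set $f^{-1}(z)$ is convex. We write $|f|$ for the number of values that $f$ takes. A tuple of convex labelings is again a convex labeling.

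Our main example sends $\lambda$ to the solution that minimizes $\lambda\cdot y(X)$, with ties broken by a fixed linear order. Each preimage is an intersection of $\Lambda$ with open or closed halfspaces. The number of values of this labeling is at least the number of ESE points.

In this subsection we use only that $\Lambda$ is a convex subset of an affine space of dimension $k$. The first lemma is a version of an inequality of Weibel [21, Corollary 2] for Minkowski sums of polytopes in general orientations. We prove it by the lexicographic argument familiar from Helly-type theorems [16, Section 8.1], which needs no general position.

**Lemma 1.** *If $f_1,\dots,f_r$ are convex labelings and $r\ge k$, then*

$$|(f_1,\dots,f_r)|\le\sum_{J\subseteq\{1,\dots,r\},\ |J|=k}|(f_j)_{j\in J}|.$$

**Proof.** Fix a finite set $Q\subseteq\Lambda$ on which $f=(f_1,\dots,f_r)$ takes all its values. For a value $z=(z_1,\dots,z_r)$, put

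$$H_j=\operatorname{conv}\{\lambda\in Q: f_j(\lambda)=z_j\}.$$

This set is compact, it depends only on $j$ and $z_j$, and $f_j$ equals $z_j$ on it. The sets $H_j$ have a common point. Let $\lambda^*$ be the lexicographically smallest one, so that $f(\lambda^*)=z$.

The points of $\Lambda$ that are lexicographically smaller than $\lambda^*$ form a convex set $H_0$, and $H_0,H_1,\dots,H_r$ have no common point. By Helly's theorem, some $k+1$ of these sets have no common point. One of them must be $H_0$. Hence there is a set $J$ of $k$ indices such that $\lambda^*$ is the lexicographically smallest point of $\bigcap_{j\in J}H_j$.

It follows that $J$ and $(z_j)_{j\in J}$ determine $\lambda^*$, and therefore $z$. ∎

The second lemma turns a recursion with a bounded number of cases into a bound on the number of values. The set of weights on which a case applies need not be convex.

**Lemma 2.** *Let $\mathcal C_0,\mathcal C_1,\dots$ be classes of convex labelings, where the members of $\mathcal C_0$ are constant. Suppose that every $f\in\mathcal C_h$ with $h\ge1$ has a list of cases with the following properties.*

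a. *Case $t$ consists of $r_t\ge1$ members $g_1,\dots,g_{r_t}$ of $\mathcal C_{h-1}$ and a function $\psi_t$.*

b. *For every $\lambda$, some case $t$ satisfies $f(\lambda)=\psi_t(g_1(\lambda),\dots,g_{r_t}(\lambda))$.*

c. $\sum_t2^{r_t}\le\beta$.

*Then $|f|\le\beta^{kh}$ for all $f\in\mathcal C_h$.*

**Proof.** We show by induction that every $k$-tuple of members of $\mathcal C_h$ takes at most $\beta^{kh}$ values. The lemma follows by repeating $f$. For $h=0$ the statement is clear.

For $h\ge1$, choose one case for each member of the tuple. Together these cases contain $r\ge k$ members of $\mathcal C_{h-1}$. By Lemma 1 and induction, these take at most

$$\binom rk\beta^{k(h-1)}\le2^r\beta^{k(h-1)}$$

joint values. By (b), every value of the original tuple is obtained from some choice of cases and one such joint value. By (c), the sum of $2^r$ over all choices of cases is at most $\beta^k$. ∎

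### 3.2. Sums and Unions

A *formula* is a rooted binary tree whose leaves carry points of $\mathbb R^d$ and whose inner nodes carry $+$ (Minkowski sum) or $\cup$. It evaluates to a finite set $Y$. Taking convex hulls at all nodes produces the polytope $\operatorname{conv}(Y)$. We use the same letter for a formula and its set.

**Theorem 1.** *Let $Y\subseteq\mathbb R^d$ be given by a formula with $s$ leaves. Then $Y$ has at most $s^{3.33(d-1)}$ ESE points. The polytope $\operatorname{conv}(Y)$ has at most $2s^{3.33(d-1)}$ vertices and at most $3s^{5.65(d-1)}$ nonempty faces.*

**Proof.** For a formula $F$, let $f_F(\lambda)$ be the lexicographically smallest minimizer of $\lambda\cdot y$ over $F$. Then $f_{A+B}=f_A+f_B$, and $f_{A\cup B}(\lambda)$ is either $f_A(\lambda)$ or $f_B(\lambda)$. Let $\mathcal C_h$ consist of the labelings $f_F$ of formulas with fewer than $2^{h+1}$ leaves. A formula with one leaf has a constant labeling, which serves as its own single case.

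Let $F$ have $m\ge2$ leaves. We split it as in Brent [6]. Take a lowest subformula $G$ with more than $m/2$ leaves. Its two operands $G_1,G_2$ have at most $m/2$ leaves each.

Let $A$ be the result of replacing $G$ in $F$ by the empty set and simplifying with $\emptyset+C=\emptyset$ and $\emptyset\cup C=C$. Let $B$ be the sum of the side operands of the $+$ nodes strictly above $G$, or the single point $0$ if there are none. Since $+$ distributes over $\cup$, induction along the path from $G$ to the root gives

$$F=A\cup(B+G). \tag{1}$$

The formulas $A$ and $B$ have at most $m/2$ leaves each. If $A$ is empty, we omit the cases below that contain it.

If $G=G_1+G_2$, then at each $\lambda$ the labeling $f_F$ equals $f_A$ or $f_B+f_{G_1}+f_{G_2}$. If $G=G_1\cup G_2$, it equals $f_A$, $f_B+f_{G_1}$, or $f_B+f_{G_2}$. Since $2+8=2+4+4=10$, Lemma 2 applies with $\beta=10$ and gives

$$|f_Y|\le10^{k\lfloor\log s\rfloor}\le s^{3.33k}.$$

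This bounds the number of ESE points. Every vertex of $\operatorname{conv}(Y)$ is the unique minimizer for some $\lambda$ with $\lambda_d=1$ or $\lambda_d=-1$. Using these two hyperplanes in place of $\Lambda$ bounds the number of vertices.

To count faces, label $\lambda$ by the set of *all* its minimizers. This is also a convex labeling. Minimizer sets add under $+$. For a union, the minimizer set is that of the first operand, that of the second, or the union of the two.

The cases for $B+G$ now contribute at most $4+4+8=16$ to the sum in (c). By (1), the cases for $F$ contribute at most $2+16+2\cdot16=50$. Every nonempty face is the set of minimizers over $\operatorname{conv}(Y)$ for some $\lambda$ with $\lambda_d\in\{-1,0,1\}$. Lemma 2, applied on these three hyperplanes, gives at most $3\cdot50^{k\lfloor\log s\rfloor}\le3s^{5.65k}$ faces. ∎

Theorem 1 is the bound sought in [13]. For example, the downsets of a series-parallel order on $n$ elements are described by a formula with $O(n)$ leaves [13, Section 4.1]. The closure problem on such orders therefore has $n^{O(d)}$ ESE points.

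### 3.3. Trees

**Theorem 2.** *On a tree with $n$ edges, with costs and profits of arbitrary sign, the subtrees have at most $(2n)^{3.33(d-1)}$ ESE points. SubtreeESE can be solved in time $(2n)^{O(d)}L^{O(1)}$. Some stars with nonnegative data have at least $(n/(d-1))^{d-1}$ ESE points.*

**Proof.** The profits of the root only translate $Y$, so assume that they are zero. For $i\ne0$, let $y_i$ be the contribution of vertex $i$ and of the edge to its parent. Define

$$F_i=\{0\}\cup\Big(\{y_i\}+\sum_{j\text{ child of }i}F_j\Big).$$

Then $Y$ is the sum of the $F_j$ over the children of the root. This formula has $2n$ leaves, so Theorem 1 gives the upper bound.

To list the points, evaluate the formula from the leaves upward, keeping only the vertices of each convex hull. At each node, form the union or all pairwise sums of the two lists, and discard the nonvertices by linear programming. Theorem 1 bounds the length of every list. At the root, keep the ESE points. Back pointers provide the subtrees.

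For the lower bound, let $m=\lfloor n/k\rfloor$ and take a star with $k$ groups of $m$ leaves. Leaf $t$ of group $g$ has cost $t$, profit 1 in the $g$th profit criterion, and profit 0 in the others. Any remaining leaves have cost 1 and no profit. Take weights proportional to $(1,\mu_1,\dots,\mu_k)$ with $\mu_g\in\{\frac12,\frac32,\dots,m+\frac12\}$. The unique optimal subtree contains the leaves $t<\mu_g$ of group $g$. This yields $(m+1)^k\ge(n/k)^k$ distinct ESE points. ∎

The algorithm lists all vertices of $\operatorname{conv}(Y)$. For fixed $d$, it therefore minimizes any quasiconcave function of the $d$ totals in polynomial time, given an oracle for that function.

## 4. AN EXTENSION TO KALMANSON MATRICES

Suppose now that the graph is complete. We assume that every cost matrix is symmetric, has zero diagonal, satisfies the triangle inequality, and satisfies the Kalmanson conditions

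$$\max\{c_{ii'}+c_{j'j},\ c_{ij}+c_{i'j'}\}\le c_{ij'}+c_{i'j}\qquad(0\le i<i'<j'<j\le n). \tag{2}$$

The order of the vertices is the same for all cost criteria. Profits are arbitrary.

For each such matrix, the cheapest tour through a given set visits its vertices in increasing order [12]. As in [9], we may thus add a copy $n+1$ of the root, with no profit, and consider only increasing paths from $0$ to $n+1$.

A path can cross the middle of the order on any of about $n^2/4$ arcs. Guessing this arc would produce too many cases for Lemma 2. We show that the arc can instead be read off from a smaller instance.

For $0\le i<j\le n+1$, let $a(i,j)\in\mathbb R^d$ list the costs of the arc $(i,j)$ and the negated profits of $j$. Coordinatewise,

$$a(i,j)+a(i',j')\le a(i,j')+a(i',j)\qquad(0\le i<i'<j'<j\le n+1). \tag{3}$$

In a profit coordinate the two sides are equal. In a cost coordinate there are three possibilities. If $j\le n$, then (3) is part of (2). If $j=n+1$ and $i\ge1$, it follows from (2) applied to $0<i<i'<j'$. If $j=n+1$ and $i=0$, it is the triangle inequality.

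Let $U\subseteq\{0,\dots,n+1\}$ with $|U|\ge2$. A *route* of $U$ is a subset of $U$ that contains $\min U$ and $\max U$. Its length $\ell(S)$ is the sum of $\lambda\cdot a(i,j)$ over consecutive members $i<j$ of $S$. Let $S_U(\lambda)$ be the shortest route, with ties broken in favor of the smallest $\sum_{v\in S}2^v$. Then $S_U$ is a convex labeling.

Inserting $v$ between consecutive members $i$ and $j$ changes the length by $\lambda\cdot(a(i,v)+a(v,j)-a(i,j))$. By (3), this amount does not increase when $i$ or $j$ moves closer to $v$. Hence $\ell$ is submodular on the routes of $U$:

$$\ell(S\cup S')+\ell(S\cap S')\le\ell(S)+\ell(S'). \tag{4}$$

Submodularity for Kalmanson matrices is due to Okamoto [19]. The first half of the next proof is the usual monotonicity argument for submodular functions [20].

**Lemma 3.** *Fix $\lambda$, and let $S=S_U(\lambda)$. Let $W\subseteq U$ have at least two elements and contain every member of $S$ in the interval $[\min W,\max W]$. Then $S\cap W\subseteq S_W(\lambda)$. Moreover, $S$ and $S_W(\lambda)$ agree on $[i,j]$ for all $i<j$ in $S\cap W$.*

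**Proof.** Write $S_W$ for $S_W(\lambda)$. Let $O=S\setminus W$ and $S'=O\cup S_W$. The set $O$ lies outside $[\min W,\max W]$. Hence, for every route $P$ of $W$, the set $O\cup P$ is a route of $U$, and $\ell(O\cup P)-\ell(P)$ does not depend on $P$.

Now $S\cup S'=O\cup P$ for the route $P=(S\cap W)\cup S_W$ of $W$. Therefore $\ell(S\cup S')\ge\ell(S')$, and (4) gives $\ell(S\cap S')\le\ell(S)$. Since $S\cap S'$ is a route of $U$ contained in $S$, the tie-breaking rule forces $S\cap S'=S$. This proves the first assertion.

For the second, both routes pass through $i$ and $j$. Exchanging their portions between $i$ and $j$ gives a route of $U$ and a route of $W$. Length and tie-breaking value are additive, so neither portion is better than the other. The two portions thus have the same tie-breaking value, and they coincide. ∎

**Theorem 3.** *If all costs are metrics that satisfy (2) in a common order, then the tours have at most $(n+1)^{4.17(d-1)}$ ESE points. KESE can be solved in time $(n+1)^{O(d)}L^{O(1)}$.*

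**Proof.** Let $\mathcal C_h$ consist of the labelings $S_U$ with $2\le|U|\le2^{h+1}$. Those in $\mathcal C_0$ are constant.

For $h\ge1$, divide $U$ into four consecutive blocks $B_1,\dots,B_4$ of size at most $2^{h-1}$, with $B_1$ and $B_4$ nonempty. The route $S=S_U(\lambda)$ meets $B_1$ and $B_4$. The sequence of blocks that it meets is therefore one of

$$(B_1,B_4),\quad(B_1,B_2,B_4),\quad(B_1,B_3,B_4),\quad(B_1,B_2,B_3,B_4).$$

These are our cases, omitting any that contain an empty block. The labelings of a case are the $S_W$, where $W$ is the union of two successive blocks of the sequence. They belong to $\mathcal C_{h-1}$.

We show that, in the case that applies, the routes $S_W(\lambda)$ determine $S$. Let $W=B\cup B'$ for successive blocks $B,B'$ of the sequence. The route $S$ meets no block between them, so Lemma 3 applies to $W$.

Let $i$ be the last vertex of $S$ in $B$, and let $j$ be its first vertex in $B'$. By Lemma 3, $i$ and $j$ are consecutive in $S_W(\lambda)$. Thus $(i,j)$ is the unique arc of $S_W(\lambda)$ that leads from $B$ to $B'$. Since $S$ starts at $\min U$ and ends at $\max U$, we learn in this way its first and last vertex in every block that it meets. Between these two vertices, again by Lemma 3, $S$ agrees with $S_W(\lambda)$ for any $W$ of the case that contains the block. So $S$ is determined.

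The four cases contain $1,2,2,3$ labelings, respectively. Lemma 2 applies with $\beta=2+4+4+8=18$. For $U=\{0,\dots,n+1\}$ we may take $h=\lfloor\log(n+1)\rfloor$, which gives

$$|S_U|\le18^{k\lfloor\log(n+1)\rfloor}\le(n+1)^{4.17k}.$$

For the algorithm, let $Y_j$ be the set of points of the increasing paths from $0$ to $j$. Then $Y_0=\{0\}$ and $Y_j=\bigcup_{i<j}(Y_i+a(i,j))$. Every ESE point of $Y_j$ is a translate of an ESE point of some $Y_i$. We can therefore compute the ESE points for $j=1,\dots,n+1$ in turn, discarding the other candidates by linear programming. The bound above, applied to $U=\{0,\dots,j\}$, limits the length of every list. ∎

The metric of a star satisfies (2). The lower bound of Theorem 2 therefore holds here too.

## 5. AN EXTENSION TO GRAPHS OF BOUNDED TREEWIDTH

The usual dynamic program for connected subgraphs keeps one state for each partition of a separator. Applying Theorem 1 to it would give an exponent of order $dw\log w$. In Subsection 5.1 we replace the number of states by a matrix rank. Subsection 5.2 deduces an exponent of order $dw$, and Subsection 5.3 shows that this order is optimal for subtrees.

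### 5.1. Families of Low Rank

Let $Z=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal F$ be a nonempty family of subsets of $Z$. Each element $z$ has a vector $y(z)\in\mathbb R^d$, and $y(X)=\sum_{z\in X}y(z)$.

Let $\varphi$ be a function from the subsets of $Z$ to some field, with $\varphi(X)\ne0$ exactly when $X\in\mathcal F$. For $A\subseteq Z$, define a matrix $M_A$ by

$$M_A[X,X']=\varphi(X\cup X')\qquad(X\subseteq A,\ X'\subseteq Z\setminus A).$$

Consider a rooted binary tree with leaf set $Z$, and let $Z_v$ be the set of leaves below a node $v$. We say that $\mathcal F$ has *connection rank at most $R$* if $\varphi$ and the tree can be chosen so that every $M_{Z_v}$ has rank at most $R$.

Minimum-weight row bases of such matrices underlie the rank-based algorithms of Bodlaender et al. [4] and the basis isolation method of Agrawal et al. [1]. Here we count how many different bases occur as $\lambda$ varies.

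**Theorem 4.** *If $\mathcal F$ has connection rank at most $R$, where $R\ge2$ is an integer, then it has at most $N^{29(d-1)\log R}$ ESE points.*

**Proof.** We repeatedly use a substitution rule. Let $A\subseteq A'$ and $X'\subseteq A'\setminus A$. If row $X$ of $M_A$ is a linear combination of rows $X_i$, then row $X\cup X'$ of $M_{A'}$ is the same combination of the rows $X_i\cup X'$. This is immediate from the definition.

The rule shows that $\operatorname{rank}M_{A_1\cup A_2}\le\operatorname{rank}M_{A_1}\cdot\operatorname{rank}M_{A_2}$ for disjoint $A_1,A_2$. Also, $M_{Z\setminus A}$ is the transpose of $M_A$.

Call a nonempty set a *cluster* if it has the form $Z_u$, or the form $Z_u\setminus Z_v$ with $v$ below $u$. The complement of $Z_u\setminus Z_v$ is the disjoint union of $Z\setminus Z_u$ and $Z_v$. Hence $M_A$ has rank at most $R^2$ for every cluster $A$.

**Claim 1.** *Every cluster $A$ with $|A|\ge2$ can be partitioned into at most five clusters of size at most $|A|/2$.*

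If $A=Z_u$, take a lowest node $x$ in the subtree of $u$ with $|Z_x|>|A|/2$. Use $Z_u\setminus Z_x$ and the leaf sets of the two children of $x$. This gives at most three nonempty parts.

If $A=Z_u\setminus Z_v$, take the last node $x$ on the path from $u$ to $v$ with $|Z_x\setminus Z_v|>|A|/2$. Let $x'$ be its child on the path, and $x''$ its other child. The sets $Z_u\setminus Z_x$ and $Z_{x'}\setminus Z_v$ have size at most $|A|/2$. The remaining set $Z_{x''}$ is a singleton or can be split into at most three parts as before. This proves the claim.

For a given $\lambda$, order the subsets of $Z$ by $\lambda\cdot y(X)$, breaking ties by $\sum_{z\in X}2^z$. Adding the same disjoint set to two subsets preserves their order. Let $B_A(\lambda)$ consist of the sets $X\subseteq A$ whose row in $M_A$ is not a linear combination of earlier rows. This is the greedy row basis.

A given row basis $B$ equals $B_A(\lambda)$ exactly when each $X\notin B$ comes after all members of $B$ that occur in the expansion of its row. These conditions are convex in $\lambda$, so $B_A$ is a convex labeling. The matrix $M_Z$ has one column, so $B_Z(\lambda)$ consists of the best member of $\mathcal F$. It remains to bound $|B_Z|$.

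**Claim 2.** *Let a cluster $A$ be partitioned into clusters $A_1,\dots,A_b$ with $b\le5$. Given $B_{A_1}(\lambda),\dots,B_{A_b}(\lambda)$, the basis $B_A(\lambda)$ is determined by the outcomes of at most $R^{20}$ specified comparisons between subsets.*

Suppose that $X\cap A_i\notin B_{A_i}(\lambda)$ for some $i$. By the substitution rule, row $X$ of $M_A$ is a combination of earlier rows, so $X\notin B_A(\lambda)$. Hence $B_A(\lambda)$ is contained in the list of unions of one member from each $B_{A_i}(\lambda)$. This list has at most $R^{10}$ members. The greedy algorithm restricted to the list returns $B_A(\lambda)$, and it needs only the order of the list. This proves the claim.

Let $\nu_h$ be the largest number of joint values of $k$ labelings $B_A$, for clusters of size less than $2^{h+1}$. For a singleton, $B_A$ depends on one comparison, so $\nu_0\le2^k$.

For $h\ge1$, split each of the $k$ clusters by Claim 1, leaving singletons unchanged. There are between $k$ and $5k$ parts. By Lemma 1, their bases take at most $2^{5k}\nu_{h-1}$ joint values.

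Fix one such joint value. By Claim 2, the $k$ original bases are then determined by at most $q=kR^{20}$ comparisons. Each comparison is a convex labeling with at most two values. By Lemma 1, the comparisons have at most $\binom qk2^k\le(2eR^{20})^k$ joint outcomes. Therefore

$$\nu_h\le(64eR^{20})^k\,\nu_{h-1}\le R^{28k}\,\nu_{h-1}.$$

It follows that $|B_Z|\le2^kR^{28k\lfloor\log N\rfloor}\le N^{29k\log R}$. ∎

### 5.2. Subtrees and Tours

**Theorem 5.** *In a graph of treewidth at most $w$, where $w\ge1$, with nonnegative edge costs, the subtrees and the tours each have $(n+1)^{O(wd)}$ ESE points. For fixed $w$ and $d$, these points and corresponding solutions can be listed in polynomial time.*

**Proof.** For subtrees, let $Z$ consist of the vertices and edges, and let $\mathcal F$ be the family of connected subgraphs that contain the root. Replacing such a subgraph by a spanning tree worsens no criterion. Hence $\mathcal F$ has the same ESE points as the subtrees.

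For tours, an edge never needs to be traversed more than twice. So we put two copies of each edge in $Z$ and require in addition that all degrees be even. In both cases $N\le(n+1)^2$.

Take a tree decomposition with bags of size at most $w+1$. Attach each element of $Z$ as a new leaf to a node whose bag contains the vertex, or both ends of the edge. Make the tree binary by duplicating bags, and remove superfluous nodes.

Call a vertex a *boundary vertex* of $A\subseteq Z$ if the set formed by that vertex and its incident edges meets both $A$ and $Z\setminus A$. The boundary vertices of $Z_v$ all lie in the bag of $v$, so there are at most $w+1$ of them.

We use the cut-and-count identity of Cygan et al. [11]. For $X\subseteq Z$, count the colorings of $V$ with white, red and blue that satisfy three conditions:

- a vertex is white exactly when it is not in $X$;
- the root is red;
- the ends of each edge in $X$ are both red or both blue.

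The count is zero unless $X$ is a subgraph containing the root. In that case it is $2^{c-1}$, where $c$ is the number of components. Modulo 2, the count is therefore the indicator of the connected subgraphs containing the root.

Once the colors of the boundary vertices of $A=Z_v$ are fixed, the count is a product of a function of $X\cap A$ and a function of $X\setminus A$. So $M_A$ has rank at most $3^{w+1}$ over $\mathrm{GF}(2)$.

Similarly, the indicator of even degrees is a sum of at most $2^{w+1}$ such products, one for each pattern of parities that $X\cap A$ contributes at the boundary vertices. For tours, we multiply the two indicators and obtain rank at most $6^{w+1}$. Theorem 4 now gives the bound.

For fixed $w$, the weighted-sum problem over $\mathcal F$ is solvable in polynomial time by dynamic programming on the tree decomposition. Bökler and Mutzel [5] show that, for fixed $d$, a polynomial weighted-sum algorithm yields all ESE points in time polynomial in the input and the output. The output has polynomial size by the first part. ∎

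Theorem 4 applies more widely. Take any family of vertex and edge sets defined by a fixed formula of monadic second-order logic. For the tree used above, the number of distinct rows of each $M_{Z_v}$, with $\varphi$ the indicator function, is bounded in terms of $w$ and the formula [10]. For fixed $w$, such a family thus has $(n+1)^{O(d)}$ ESE points.

### 5.3. A Lower Bound

The construction below adapts the recursion used for parametric shortest paths in [8, 15, 17]. An optimal solution is made to spell out the digits of the parameter.

**Theorem 6.** *Let $w\ge4$ and $n\ge(d-1)w^2$. There is a graph of treewidth at most $w$ with at most $n+1$ vertices, one positive cost and $d-1$ nonnegative profits, whose subtrees have at least*

$$\left(\frac{n}{(d-1)w^2}\right)^{(d-1)\lfloor w/4\rfloor}$$

*ESE points.*

**Proof.** Put $u=\lfloor w/4\rfloor$ and $m=2^u$. Let $j\ge1$ be the largest integer with $kw^22^{j-1}\le n$, and let

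$$\Theta=\left\{\frac{2t+1}{2m^j}: t=0,\dots,m^j-1\right\}.$$

For $\mu\in\Theta$, write $T_i=\lfloor m^i\mu\rfloor$ and $t_i=T_i-mT_{i-1}$. The digits $t_1,\dots,t_j$ determine $\mu$.

**Claim 3.** *For $0\le i\le j$ and real $\gamma$, there is a quadratic polynomial $Q_{i,\gamma}(b,x;\mu)$ in a variable $b$ and $2^i-1$ further variables $x$, all ranging over $\{0,\dots,m-1\}$, with the following properties.*

a. *The pairs of distinct variables that are multiplied together form a forest. The parameter $\mu$ occurs only in terms $-\kappa\mu x_v$ with $\kappa>0$.*

b. *For every $b$ and every $\mu\in\Theta$, the minimum over $x$ equals $\gamma bT_i$ plus a function of $\mu$ alone.*

c. *The minimizer is unique and contains $t_1,\dots,t_i$ in fixed positions.*

Take $Q_{0,\gamma}=0$. For $i\ge1$, use disjoint sets of variables $x',x''$, one new variable $r$, and a constant $K>0$, and define

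$$Q_{i,\gamma}=Q_{i-1,\gamma m}(b,x';\mu)+Q_{i-1,2Km}(r,x'';\mu)+K(r^2+r-2m^i\mu r)+\gamma br.$$

Property (a) is preserved. Minimizing over $x'$ and $x''$ leaves, up to a function of $\mu$,

$$\gamma mbT_{i-1}+K(r^2+r-2zr)+\gamma br,\qquad\text{where } z=m^i\mu-mT_{i-1}\in(t_i,t_i+1).$$

Increasing $r$ by one changes $r^2+r-2zr$ by $2(r+1-z)$. This expression thus has the unique integer minimizer $r=t_i$. Since $b$, $r$ and $\mu$ range over finite sets, we can choose $K$ so large that the term $\gamma br$ never changes the minimizer. The part of the minimum that depends on $b$ is then $\gamma b(mT_{i-1}+t_i)=\gamma bT_i$. This proves the claim.

Now take $Q_{j,0}(0,x;\mu)$ and write every variable with $u$ bits. The result is a quadratic function of the bits $\xi$, minus $\mu\sum_\xi\pi_\xi\xi$ with $\pi_\xi\ge0$. Use the identities $-\xi=\bar\xi-1$ and $-\xi\xi'=\xi\bar\xi'+\bar\xi-1$, where $\bar\xi=1-\xi$. Up to a constant, the quadratic function becomes a sum of *terms*, each a product of one or two literals with a coefficient $\alpha>0$. We collect equal terms.

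Choose constants $C_2>C_1>\sum\alpha+\sum\pi_\xi$, and build a graph as follows.

- For each bit $\xi$, create literal vertices $\xi$ and $\bar\xi$, with profits $\pi_\xi$ and $0$. Join both to the root at cost $C_1$.
- For each bit, create a terminal joined to its two literal vertices at cost $C_2$.
- For each term, create a terminal joined to the negations of its literals at cost $C_2$, and to the root at cost $C_2+\alpha$.

Every terminal has profit $P$, where $\mu P>C_1+C_2$ for all $\mu\in\Theta$.

Consider a subtree that minimizes cost minus $\mu$ times profit. By the choice of $P$, it contains all terminals. Since $C_1<C_2$, each of its literal vertices is a child of the root, so the terminals are leaves.

The terminal of a bit forces one of its two literals to be present. If both were present, we could delete one and reattach its children to the other literal or to the root. This would save $C_1$ and lose at most $\sum\alpha+\pi_\xi<C_1$. Hence the subtree encodes an assignment of the bits.

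The terminal of a term pays the extra amount $\alpha$ exactly when all literals of the term are true. So the best subtree for a given assignment has value $Q_{j,0}(0,x;\mu)$ plus a function of $\mu$. By Claim 3, all optimal subtrees encode the same assignment, and this assignment determines $\mu$. In particular, they all have the same profit and the same cost.

Take $k$ copies of this graph with a common root, and count the profits of copy $g$ in the $g$th profit criterion. For weights proportional to $(1,\mu_1,\dots,\mu_k)$ with $\mu_g\in\Theta$, the copies are optimized independently, and the optimal point is unique. Two different such weight vectors cannot give the same point, because a subtree attaining it would be optimal for both. Hence there are at least $m^{jk}=(2^j)^{uk}$ ESE points, and $2^j>n/(kw^2)$.

It remains to check the size and the treewidth. Root the forest of Claim 3(a). Each variable accounts for $2u$ literal vertices, $u$ terminals of bits, at most $2u$ terms with one literal, and at most $3u^2/2$ terms with two literals. So there are at most $7ku^22^j\le kw^22^{j-1}\le n$ nonroot vertices.

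For each variable, form a bag from the root and the literal vertices of that variable and of its parent, if any. These bags have size at most $4u+1$, and they can be linked along the forest into a tree. Each terminal has at most three neighbors, all in one bag, and it receives a pendant bag of size at most four. The treewidth is therefore at most $4u\le w$. ∎

For $n\ge(dw^2)^2$, Theorems 5 and 6 show that the largest possible number of ESE points of the subtrees is $n^{\Theta(wd)}$. For $1\le w\le3$, the stars of Theorem 2 supply the lower bound.

## 6. CONCLUSIONS

On trees and on Kalmanson metrics with a common order, the extreme supported efficient points remain polynomially many, and can be listed in polynomial time, for every fixed number of criteria. The same holds on graphs of bounded treewidth with nonnegative costs. Table 1 collects the bounds.

**TABLE 1.** Worst-case numbers of ESE points with $d$ criteria.

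| Setting | Lower bound | Upper bound |
|---|---|---|
| Subtrees of a tree | $(n/(d-1))^{d-1}$ | $(2n)^{3.33(d-1)}$ |
| Tours, Kalmanson metrics with a common order | $(n/(d-1))^{d-1}$ | $(n+1)^{4.17(d-1)}$ |
| Subtrees, treewidth $w$, nonnegative costs | $n^{\Omega(wd)}$ for $n\ge(dw^2)^2$ | $(n+1)^{O(wd)}$ |
| Tours, treewidth $w$, nonnegative costs | $(n/(d-1))^{d-1}$ | $(n+1)^{O(wd)}$ |

The exponents in the first three rows are determined up to constant factors. We have not determined these factors. In particular, we do not know whether trees have $O(n^{d-1+\epsilon})$ ESE points for every fixed $d$ and every $\epsilon>0$.
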